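# Sharp Task Thresholds for Meta Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many auxiliary tasks are needed to recover the support union in meta sparse PCA when the tasks share their support but have independent loadings. There are $p$ variables, the support has size $s=p^{\alpha+o(1)}$, and each task has $n\asymp s$ samples and one spike of strength $\theta$. The answer changes order at the Baik–Ben Arous–Péché (BBP) transition $n\theta^2=s$ of a single task restricted to the unknown support. It is of order $s\log p$ below the transition, asymptotic to $12\frac{1-\alpha}{\alpha}s$ at the transition, and of order $\log p$ above it. In all three regimes we find the sharp constants for both approximate and exact recovery. We also find the sharp thresholds for estimators that see only the pooled covariance matrix. These are always strictly larger, and they remain of order $s\log p$ above the transition. Finally, we give a polynomial-time estimator that beats every pooled estimator for exact recovery away from the transition, and is optimal on an explicit range of parameters.

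## 1 Introduction

Sparse principal component analysis (PCA) looks for directions of large variance that involve few variables. In the meta-learning version of Banerjee and Honorio [3], the learner has $m$ auxiliary tasks with random covariance matrices. The first goal is to recover the set $J$ of relevant variables, called the support union. Their method averages the $m$ sample covariance matrices and solves one penalised problem.

Pooling forgets which samples came from the same task. We ask how much this costs, and how many tasks are needed if that information is kept.

**Practical Applications.** The question matters when tasks involve the same variables with different weights. For example, the same brain regions may be active in many subjects while the loadings change in size and sign. Averaging then cancels the correlations within each task.

**Motivation.** The guarantee in [3] assumes that the random rotations producing the tasks are close to the identity. It gives a sufficient sample size and no lower bound. Support recovery from one task is studied in [1, 15, 17]. Recent multi-task work treats subspace estimation [9, 18] and sources that share one sparse vector up to sign [25].

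The closest work on a shared support with independent coefficients concerns linear measurements. Ramesh, Murthy and Tyagi [22] show that the number of tasks changes from order $(s/n)^2\log p$ to order $(s/n)\log(p/s)$ near $n=s$. For polynomial sparsity these two rates agree at $n\asymp s$. In PCA we find a jump by a factor of order $s$. To our knowledge, neither this jump nor the thresholds below were known.

Several ingredients have precedents.

- All-or-nothing transitions were proved for sparse regression and sparse spiked models in [4, 20, 23]. Our counting argument is in the style of [24].
- The passage from approximate to exact recovery by withholding variables follows [14].
- The likelihood ratio of one spiked matrix was analysed below the BBP transition in [12, 21], and its leading order above the transition in [19]. Our overlap identities are related to the cavity computations in [12].
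- At the transition, $\frac1{12}\log n$ appears in the centring of the log-likelihood ratio under the null hypothesis [10, 16]. We need its mean under the alternative, where contiguity fails, and we compute it directly.

**Contributions.** Section 3 defines the model and a two-stage estimator. Section 4 gives the sharp thresholds for unrestricted estimators. Section 5 gives the sharp thresholds for pooled estimators and the polynomial-time improvement on them. Section 6 evaluates the constants. Complete proofs are in the appendices.

| Notation | Description | Notation | Description |
|---|---|---|---|
| $[p]$ | $\{1,\dots,p\}$ | $X_K$ | Columns of $X$ indexed by $K$ |
| $\lVert\cdot\rVert$ | Euclidean or operator norm | $\lVert\cdot\rVert_F$ | Frobenius norm |
| $Q$ | Standard Gaussian law, in any dimension | KL | Kullback–Leibler divergence |
| $h(t)$ | $(t-1-\log t)/2$ | whp | With probability tending to one |

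## 2 Preliminaries

**Asymptotic Regime.** Fix $\alpha\in(0,1)$ and $\gamma,\theta>0$. We let $p\to\infty$ with $s=p^{\alpha+o(1)}$ and $n/s\to\gamma$. Put
$$\beta=\frac\theta s,\qquad \lambda_s=\frac{n\theta^2}{s},\qquad \lambda=\gamma\theta^2,\qquad \nu=\frac{\lambda-1}{1+\theta}.$$
The BBP transition [2] of an $n\times s$ data matrix with spike $\theta$ is at $\lambda=1$. We consider three regimes: *subcritical* ($\lambda<1$), *critical* ($\lambda=1$ and $\lambda_s\le1$), and *supercritical* ($\lambda>1$).

**Problem Formulation.** An estimator knows $s$ and $\theta$, may be randomised, and returns a set $\hat J$ of size $s$. We assume $m\le s^2$, which is far above every threshold in this paper.

**Definition 2.1.** A sequence $m^*$ is the *all-or-nothing threshold* of a class of estimators if the following hold for every fixed $\varepsilon>0$.

1. If $m\le(1-\varepsilon)m^*$, every estimator in the class has $\mathbb E|\hat J\cap J|/s\to0$.
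2. If $m\ge(1+\varepsilon)m^*$, some estimator in the class has $\mathbb E|\hat J\cap J|/s\to1$.

It is the *exact recovery threshold* if the same holds with $\mathbb P(\hat J=J)$ in place of $\mathbb E|\hat J\cap J|/s$.

## 3 The Meta-Learning Model

Let $J$ be a uniformly random $s$-subset of $[p]$. We call the variables outside $J$ *null*. Task $i\in[m]$ consists of the $n\times p$ matrix
$$X^{(i)}=Z^{(i)}+\sqrt\beta\,u^{(i)}(w^{(i)})^T .$$
The vector $w^{(i)}$ vanishes outside $J$. Its entries in $J$, and all entries of $u^{(i)}$ and $Z^{(i)}$, are independent standard Gaussians. Given the loadings, the rows of $X^{(i)}$ are independent with covariance $\Sigma^{(i)}=I+\beta w^{(i)}(w^{(i)})^T$.

This has the form $R^{(i)}U(\Lambda+D^{(i)})U^T(R^{(i)})^T$ used in [3]. Here $R^{(i)}$ is a uniform rotation of the coordinates in $J$, and $D^{(i)}$ is a centred perturbation of the spike. The small-rotation assumption of [3] does not hold.

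### 3.1 The Likelihood

For $Y\in\mathbb R^{n\times k}$, let
$$L(Y)=\mathbb E_{u,w}\exp\Big(\sqrt\beta\,u^TYw-\tfrac\beta2\|u\|^2\|w\|^2\Big),$$
where $u$ and $w$ are standard Gaussian. This is the density, relative to $Q$, of $k$ support columns of one task. For $K\subseteq[p]$, put $\mathcal L_K=\prod_iL(X^{(i)}_K)$. The maximum likelihood estimator (MLE) maximises $\mathcal L_K$ over $s$-sets.

### 3.2 The Two-Stage Estimator

Suppose $\lambda\ne1$. Then $z_*=(1+\theta)(1+\gamma\theta)/\theta$ exceeds $(1+\sqrt\gamma)^2$. Let $z_1$ be the midpoint of these two numbers.

Let $W=YY^T/s$ have eigenvalues $\omega_1\ge\omega_2\ge\dots$ and orthonormal eigenvectors $\xi_1,\xi_2,\dots$. Define
$$G(Y)=\frac{1+\gamma\theta}{\theta}\sum_{r=1}^n\frac{\xi_r\xi_r^T}{z_*-\min(\omega_r,z_1)}\quad\text{if }\lambda<1,\qquad G(Y)=\xi_1\xi_1^T\quad\text{if }\lambda>1 .$$

Assign the variables independently and uniformly to $\lceil\log s\rceil$ folds, and let $k_0=\lfloor s-2s/\log s\rfloor$. For each fold, do the following.

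1. Choose a *pilot set* $K$ of $k_0$ variables outside the fold. The *likelihood pilot* maximises $\mathcal L_K$. The *variance pilot* takes the variables with the largest pooled sample variances.
2. Put $G_i=G(X^{(i)}_K)$. Give each variable $j$ in the fold the score
$$T_j=\sum_{i=1}^m\big((X_j^{(i)})^TG_iX_j^{(i)}-\operatorname{tr}G_i\big).$$

The estimator returns the $s$ variables with the largest scores.

## 4 Support Union Recovery from the Auxiliary Tasks

Define
$$D=\begin{cases}\dfrac14\log\dfrac1{\max(1-\lambda_s,\ s^{-1/3})},&\lambda\le1,\\[3mm] \dfrac s2\displaystyle\int_{1/\sqrt\gamma}^{\theta}\frac{(\gamma t^2-1)^2}{t^2(1+t)(1+\gamma t)}\,dt,&\lambda>1.\end{cases}$$
We will show that $D$ is asymptotic to the divergence of one task from pure noise.

**Theorem 4.1 (All-or-Nothing Recovery).** *In all three regimes, the all-or-nothing threshold for unrestricted estimators is*
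$$m_1=\frac{s\log(p/s)}{D}.$$
*It is attained by the MLE.*

For $\lambda>1$, let $\tau$ be the unique solution in $(1,1+\nu)$ of $h\big(\tau/(1+\nu)\big)=\alpha h(\tau)$. Define
$$m_2=\frac{4(1-\lambda)}{\lambda}(1+\sqrt\alpha)^2s\log p\quad\text{if }\lambda\le1,\qquad m_2=\frac{\log p}{h(\tau)}\quad\text{if }\lambda>1.$$

**Theorem 4.2 (Exact Support Union Recovery).** *In all three regimes, the exact recovery threshold for unrestricted estimators is $\max(m_1,m_2)$. For $\lambda\neq1$ it is attained by the two-stage estimator with the likelihood pilot. In the critical regime it is attained by the MLE.*

In particular, when $n\theta^2=s$ both thresholds equal $12\,s\log(p/s)/\log s\sim12\frac{1-\alpha}\alpha s$.

### 4.1 Sketch of Proof for Theorems 4.1 and 4.2

The argument has four parts.

1. Two integration-by-parts identities and a resolvent identity describe the posterior of the sample scores $u$ in one task. They give the value of $D$ and identify the right weight matrix $G$.
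2. The information in $k$ support columns is convex in $k$. Hence no positive fraction of $J$ becomes identifiable before almost all of $J$ does. This gives $m_1$.
3. Once a pilot set is nearly correct, the scores are Gaussian quadratic forms. Their tails show that $m_2$ tasks suffice for the second stage.
4. Below $m_2$, we alter one support column and several null columns so that they become exchangeable. The law of the data changes by $o(1)$ in total variation, so exact recovery is impossible.

## 5 Support Union Recovery from the Pooled Covariance

Call an estimator *pooled* if it depends on the data only through
$$S=\frac1{mn}\sum_{i=1}^m(X^{(i)})^TX^{(i)} .$$
The program in [3] uses only $S$, whatever its rank and penalty.

**Theorem 5.1 (Pooled Recovery).** *For every $\lambda>0$, the all-or-nothing and exact recovery thresholds for pooled estimators are, respectively,*
$$m_1^{\rm pool}=\frac4\lambda\,s\log(p/s),\qquad m_2^{\rm pool}=\frac4\lambda(1+\sqrt\alpha)^2s\log p .$$
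*Both are attained by selecting the $s$ largest diagonal entries of $S$.*

So the off-diagonal entries of $S$ do not improve even the constants. For approximate recovery, pooling multiplies the required number of tasks by $-\log(1-\lambda)/\lambda>1$ when $\lambda<1$. The factor is $\frac13\log s$ when $n\theta^2=s$, and it is of order $s$ when $\lambda>1$.

**Proposition 5.2 (Polynomial Time).** *Let $\lambda\ne1$ and $m\ge(1+\varepsilon)\max(m_1^{\rm pool},m_2)$. Then the two-stage estimator with the variance pilot recovers $J$ exactly whp.*

The ratio of $\max(m_1^{\rm pool},m_2)$ to $m_2^{\rm pool}$ tends to $\max\big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\,1-\lambda\big)<1$. If $\lambda\le2\sqrt\alpha/(1+\sqrt\alpha)$, this polynomial-time estimator attains the threshold of Theorem 4.2.

## 6 Numerical Values

The table evaluates the asymptotic formulas for $s=\sqrt p$ and $\theta=1$.

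| $n$ | Approximate | Exact | Approximate, pooled | Exact, pooled |
|---|---|---|---|---|
| $s/2$ | $2.89\,s\log p$ | $11.66\,s\log p$ | $4\,s\log p$ | $23.31\,s\log p$ |
| $s$ | $12\,s$ | $12\,s$ | $2\,s\log p$ | $11.66\,s\log p$ |
| $2s$ | $52.2\log p$ | $69.4\log p$ | $s\log p$ | $5.83\,s\log p$ |

## 7 Future Studies

The likelihood estimators search over all subsets. We do not know whether a polynomial-time method can beat $m_1^{\rm pool}$. We have not treated sequences with $\lambda_s\downarrow1$, several spikes per task, or non-Gaussian loadings.

## Appendix A. Technical Desiderata

Constants $c,C>0$ may depend on all fixed parameters, including fixed tolerances. A quantity is *negligible* if it is $O(s^{-r})$ for every $r$, and an event is negligible if its probability is. We discard negligible events from expectations of variables with polynomially bounded moments without further comment.

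Consider one task and $k\le s$ of its support columns, $Y=Z+\sqrt\beta uw^T$. Given $u$, the columns are independent $N(0,\Gamma)$ with $\Gamma=I+\beta uu^T$.

Write $\langle\cdot\rangle$ for expectation given $Y$. Let $(u',w')$ be a copy of $(u,w)$ that is conditionally independent of it given $Y$. Put
$$a=\beta\|u\|^2,\quad b=\beta\|w\|^2,\quad A=u^Tu',\quad M=\langle uu^T\rangle,\quad V=\langle uw^T\rangle,$$
$$\chi=\mathbb E\|M\|_F^2=\mathbb EA^2\ge n,\qquad\psi=\mathbb E\|V\|_F^2,\qquad D_k=\mathbb E\log L(Y).$$

Given $(Y,u)$, the vector $w$ is $N\big(\sqrt\beta Y^Tu/(1+a),\,I/(1+a)\big)$, and symmetrically for $u$. Hence
$$\langle f(a)uw^T\rangle=\sqrt\beta\Big\langle\frac{f(a)}{1+a}uu^T\Big\rangle Y,\qquad\langle(1+b)uu^T\rangle=I+\beta YY^T\Big\langle\frac{uu^T}{1+a}\Big\rangle.\tag{1}$$

The posterior density of $u$ is a function of $\|u\|$ times $\exp\big(\beta\|Y^Tu\|^2/(2+2a)\big)$. Flipping signs of coordinates in the basis $(\xi_r)$ shows that every $\langle f(a)uu^T\rangle$ is diagonal in that basis. Swapping two coordinates shows that $M_r:=\xi_r^TM\xi_r$ is nonincreasing in $r$.

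We use the following published results.

**(F1)** [13] As a function of $\beta$, we have $dD_k/d\beta=\psi/2$.

**(F2)** [5] Let $k/s\to1$. If $\lambda<1$, then $\omega_1\to(1+\sqrt\gamma)^2$ in probability. If $\lambda>1$, then $\omega_1\to z_*$ and $\beta(u^T\xi_1)^2\to\nu$ in probability. In both cases $\omega_2\le\|Z\|^2/s\le z_1$ with probability $1-e^{-cs}$ [11].

**(F3)** [6, Theorem 2.17] Let $k\asymp n$, and let the columns of $Y$ be independent $N(0,I+a\,ee^T)$. Suppose $e$ is a deterministic unit vector and $0\le a\sqrt{k/n}<1+\min(n,k)^{-1/3}$. For every $\epsilon>0$, outside an event that is negligible uniformly in $a$,
$$(e^T\xi_r)^2\le n^{\epsilon-1}(n/r)^{2/3}\quad\text{for all }r\le\min(n,k)/2 .$$

**(F4)** [7] We use Gaussian concentration, Bernstein's inequality and the following Chernoff bounds. Let $z$ be standard Gaussian and $B$ symmetric, with $\|B\|_F^2\le v$ and $t\|B\|=o(v)$. Then
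$$\mathbb P\big(\pm(z^TBz-\operatorname{tr}B)\ge t\big)\le e^{-(1-o(1))t^2/(4v)}.$$
A $\chi^2_m$ variable exceeds $tm$ (for $t>1$), or falls below $tm$ (for $t<1$), with probability at most $e^{-mh(t)}$.

Let $\mathcal B$ be the event that $\|u^{(i)}\|$, $\|w^{(i)}\|$ and $\|Z^{(i)}_J\|$ are at most $C_0\sqrt s$ for every task under consideration. For a large constant $C_0$, it fails with probability at most $e^{-cs}$.

**Lemma A.1.**

*(a) The increments $D_{k+1}-D_k$ are nondecreasing. In particular, $D_k\le kD_s/s$.*

*(b) For fixed $K\subseteq J$, $\ \mathbb P\big(|\log\mathcal L_K-mD_{|K|}|>t+1,\ \mathcal B\big)\le2e^{-ct^2/(ms)}$.*

*(c) Let $\phi$ be bounded and Lipschitz, and fix $\eta>0$. Each of $\omega_1$, $u^T\phi(W)u/n$ and $\operatorname{tr}\phi(W)/n$ is within $\eta$ of its mean with probability $1-e^{-cs}$. This remains true, with the same centring, if $o(s)$ prescribed entries of $w$ are set to zero.*

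*Proof.* (a) The increment is the expected divergence from $Q$ of one column given $k$ others. By exchangeability and convexity of KL, it is nondecreasing in $k$.

(b) The function $\log L$ is convex and satisfies $-\beta nk/2\le\log L(Y)\le\|Y\|^2/2$. It is therefore $C\sqrt s$-Lipschitz in Frobenius norm on any operator-norm ball of radius $O(\sqrt s)$ about zero. On $\mathcal B$, the map $(u,w,Z)\mapsto Y$ is $C$-Lipschitz. Extend the composite function from $\mathcal B$ to the whole space with the same Lipschitz constant. This changes its mean by $O(e^{-cs})$. Now apply Gaussian concentration to the sum over tasks.

(c) Since $\|\phi(W)-\phi(W')\|_F\le C\|W-W'\|_F$, the three functions are $C/\sqrt s$-Lipschitz on $\mathcal B$. The same argument applies. For any fixed $\eta'>0$, zeroing the entries moves $w$ by at most $\eta'\sqrt s$ with probability $1-e^{-cs}$. ∎

For $k\ge s/\log s$, let $\mathcal G$ be the event that $\|u\|^2/n$ and $\|w\|^2/k$ are both at most $1+\log^{-3}s$. For large $s$, we have $\mathbb P(\mathcal G^c)\le\exp(-s/\log^8s)$.

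**Lemma A.2.** *Let $k\ge s/\log s$ and $nk\beta^2\le1-\delta$, where $\delta\ge\log^{-2}s$. For large $s$,*
$$\mathbb E[L^{1/2}1_{\mathcal G}]\le(2/\delta)^{1/4},\qquad\mathbb P(|A|>t)\le(2/\delta)^{1/4}e^{-\delta t^2/(10n)}+2\mathbb P(\mathcal G^c).$$

*Proof.* A coordinate $U$ of a uniform unit vector in $\mathbb R^d$ satisfies $\mathbb Ee^{tU}\le e^{t^2/(2d)}$. Consequently $\mathbb Ee^{tU^2/2}\le(1-t/d)^{-1/2}$ for $0\le t<d$.

Let $\mathbb E_0$ average over two independent draws from the prior. Integrating the direction of $w'$ and then the direction of $u'$ gives
$$\mathbb E_0\big[e^{\beta A\,w^Tw'+\delta A^2/(5n)}1_{\mathcal G}1_{\mathcal G'}\big]\le\big(1-(1+\log^{-3}s)^4(1-3\delta/5)\big)^{-1/2}\le\sqrt{2/\delta}.$$
For any event $\mathcal E$ about the two draws, $\mathbb E_Q[L^2\langle1_{\mathcal E}\rangle]=\mathbb E_0[1_{\mathcal E}e^{\beta Aw^Tw'}]$. By Cauchy–Schwarz,
$$\mathbb E[L^{1/2}1_{\mathcal G}]\le\big(\mathbb E_Q[L^2\langle1_{\mathcal G}\rangle^2]\big)^{1/2},\qquad\mathbb P(\mathcal E)\le\big(\mathbb E_Q[L^2\langle1_{\mathcal E}\rangle]\big)^{1/2}.$$
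The first inequality gives the first claim. For the second claim, take $\mathcal E=\{|A|>t\}\cap\mathcal G\cap\mathcal G'$. ∎

**Lemma A.3.** *Let $\lambda_s\le1$, $k=s-o(s)$ and $\mu=nk\beta^2$. Then*
$$D_k\sim\frac14\log\frac1{\max(1-\mu,\ s^{-1/3})}.$$
*If $1-\mu\ge s^{-1/4}$, then also $\chi\sim n/(1-\mu)$ and $\psi\sim nk\beta/(1-\mu)$.*

*Proof.* In this proof $\beta$ ranges over $(0,\theta/s]$, and all estimates are uniform in $\beta$. Fix $\epsilon\in(0,1/30)$ and put $\eta=s^{-0.45}$. Outside a negligible event, $a/(n\beta)$ and $b/(k\beta)$ lie within $\eta$ of one.

**Step 1: two identities.** For a function $f$ of $(u,w)$, we have $\partial\langle f\rangle/\partial Y_{ij}=\sqrt\beta\,(\langle fu_iw_j\rangle-\langle f\rangle V_{ij})$. Integrate by parts in $u$ in $\chi=\mathbb E\,u^TMu$, and in $w$ in $\psi=\mathbb E\,u^TVw$. This gives
$$\chi=n+\mathbb E\operatorname{tr}\big(V^T\langle a\,uw^T\rangle\big)-T,\qquad\psi=\mathbb E\operatorname{tr}\big(M\langle b\,uu^T\rangle\big)-T,$$
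where $T=\beta\,\mathbb E\operatorname{tr}(V^TMV)\ge0$.

In the second trace, $b$ is integrated against the nonnegative weight $u^TMu$. In the first trace, (1) shows that $a$ is integrated against $\sqrt\beta\,u^TYV^Tu/(1+a)$. This weight is also nonnegative, because $YV^T$ is a product of commuting positive semidefinite matrices. Therefore
$$\chi=n+(1+O(\eta))n\beta\psi-T+o(1),\qquad\psi=(1+O(\eta))k\beta\chi-T+o(1).\tag{2}$$

**Step 2: a bound on $M$.** Condition on $u$. Since $a\sqrt{k/n}\le1+\eta$ outside a negligible event, (F3) applies. It gives $(u^T\xi_r)^2\le Cs^\epsilon(s/r)^{2/3}$ for $r\le\min(n,k)/2$.

Take expectations given $Y$. Outside a negligible event, the same bound holds for $M_r$, and monotonicity extends it to all $r$. Summing squares gives
$$\|M\|_F\le Cs^{2/3+\epsilon}$$
outside a negligible event. Hence
$$\psi\le C\chi\le Cs^{4/3+2\epsilon},\qquad T\le Cs^{-1/3+\epsilon}\psi+o(1).\tag{3}$$

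**Step 3: integration.** If $1-\mu\ge s^{-1/3+2\epsilon}$, then (2) and (3) give
$$\chi\sim\frac n{1-\mu},\qquad\psi=(1+o(1))\frac{nk\beta}{1-\mu}+o(1).$$
Dropping $T\ge0$ in (2) shows that the upper bound on $\psi$ persists for $1-\mu\ge s^{-1/3-2\epsilon}$. The remaining values of $\beta$ form an interval of length $O(s^{-4/3-2\epsilon})$. By (3), they contribute $O(1)$ to $\int\psi\,d\beta$.

Now use (F1) and
$$\frac12\int\frac{nk\beta}{1-nk\beta^2}\,d\beta=-\frac14\log(1-\mu).$$
This proves the claim when $\lambda<1$. When $\lambda=1$, it shows that the ratio of $D_k$ to the claimed value is within $6\epsilon+o(1)$ of one. Let $\epsilon\to0$. ∎

Call a task *$\eta$-good* for a set of columns if the matrix $G$ computed from those columns satisfies the following.

- For $\lambda<1$: both $u^TGu/n$ and $\|G\|_F^2/n$ are within $\eta$ of $1/(1-\lambda)$.
- For $\lambda>1$: $|\beta u^TGu-\nu|\le\eta$.

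**Lemma A.4.** *Let $\lambda\ne1$ and $k=s-o(s)$.*

*(a) If $\lambda<1$, then $\mathbb E\|M-G(Y)\|_F^2=o(s)$.*

*(b) If $\lambda>1$, then $\beta^2\chi\to\nu^2$ and $D_k\sim D$.*

*(c) For a fixed $k$-set with $o(s)$ null variables, a task is $\eta$-good with probability $1-e^{-cs}$.*

*Proof.* If $|f|\le\eta$, then $\|\langle fuu^T\rangle\|_F^2=\langle ff'A^2\rangle\le\eta^2\|M\|_F^2$. We may therefore replace $a$ and $b$ by their limits $\gamma\theta$ and $\theta$ in the second identity of (1). This gives
$$\mathbb E\Big\|\frac\theta{1+\gamma\theta}(z_*I-W)M-I\Big\|_F^2=o(\chi).\tag{4}$$

(a) By (F2) and Lemma A.1(c), $\omega_1\le z_1$ outside a negligible event. When $\omega_1\le z_1$, the matrix $G$ is the inverse of the matrix multiplying $M$ in (4). Since $\|G\|\le C$ and $\chi=O(s)$, the claim follows.

(b) Here $\chi=O(s^2)$, and $\omega_2\le z_1$ outside a negligible event. So (4) gives $\mathbb E\sum_{r\ge2}M_r^2=o(s^2)$. By (F2), $\beta M_1\to\nu$ in $L^2$. Thus $\mathbb E\|\beta M-\nu\xi_1\xi_1^T\|_F^2\to0$, and $\beta^2\chi\to\nu^2$. The first identity of (1) now gives
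$$\frac\psi{s^2}\to\frac{\nu^2z_*}{\theta(1+\gamma\theta)^2}=\frac{(\gamma\theta^2-1)^2}{\theta^2(1+\theta)(1+\gamma\theta)}.$$
For spikes below $1/\sqrt\gamma$, Lemma A.3 gives $\psi/s^2\to0$. Since $\psi\le nk$, (F1) and bounded convergence give $D_k\sim D$.

(c) Let $\lambda<1$. By (a), both $\mathbb Eu^TGu=\mathbb E\operatorname{tr}(MG)$ and $\mathbb E\|G\|_F^2$ are asymptotic to $\chi\sim n/(1-\lambda)$. Apply Lemma A.1(c).

Let $\lambda>1$. Take a bounded Lipschitz $\phi$ that is zero below $z_1$ and one near $z_*$. Then $G=\phi(W)$ with probability $1-e^{-cs}$. Apply Lemma A.1(c) and (F2). ∎

The last two lemmas are used for the lower bounds on exact recovery.

**Lemma A.5.** *Let $z$ be standard Gaussian and independent of a random vector $\zeta$ and an event $\mathcal E$. Put $f^\circ(x)=\mathbb E[1_{\mathcal E}e^{\zeta^Tx-\|\zeta\|^2/2}]$. If $\hat Q$ has density $\hat f\ge c_0>0$ relative to $Q$, then*
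$$\mathrm{KL}(z+\zeta\,\|\,\hat Q)\le c_0^{-1}\|f^\circ-\hat f\|_{L^2(Q)}^2+\mathbb E\big[1_{\mathcal E^c}\big(\|\zeta\|^2/2+\log(1/c_0)\big)\big].$$

*Proof.* Let $\pi=\mathbb P(\mathcal E^c)$. Use convexity of KL to split according to $\mathcal E$. Since $\log t\le t-1$, the part on $\mathcal E$ is
$$\int f^\circ\log(f^\circ/\hat f)\,dQ-(1-\pi)\log(1-\pi)\le\int(f^\circ-\hat f)^2/\hat f\,dQ .$$
On $\mathcal E^c$, use convexity again and $\mathrm{KL}(N(\zeta,I)\|\hat Q)\le\|\zeta\|^2/2+\log(1/c_0)$. ∎

In the next lemma, a column contains all the data on one variable. The null columns are independent with law $Q$, and are independent of everything else. The support columns are independent with a common law $P$, given a latent variable $\Xi$. The data are a uniform permutation of these $p$ columns.

Let $s_0=\lfloor s/\log s\rfloor$. Let $Y'$ and $Y$ consist of the first $s-s_0$ and the first $s-1$ support columns, respectively.

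**Lemma A.6.** *Let $\tilde P$ be a law depending on $(\Xi,Y')$. Given $(\Xi,Y)$, draw $\tilde x\sim\tilde P$. Let $\tilde Q$ be the law of $\tilde x$ given $Y$. Suppose that a law $\hat Q$, depending on $Y$, satisfies $\mathbb E\,\mathrm{KL}(\tilde Q\|\hat Q)=o(\log p)$. Suppose also that, for some $c>0$, whp*
$$\log\frac{d\tilde P}{dP}(\tilde x)\le(\alpha-c)\log p,\qquad\log\frac{d\hat Q}{dQ}(\tilde x)\le(1-c)\log p .$$
*Then $\mathbb P(\hat J=J)\to0$ for every estimator.*

*Proof.* Take $d$ independent draws $x_j$ from a law $P_0$. Replace a uniformly chosen one by a draw from $P_1$, and let $f=dP_1/dP_0$. The new sample has likelihood ratio $d^{-1}\sum_jf(x_j)$. Truncating $f$ at $t$ and bounding the variance shows that the change in total variation is at most
$$P_1(f>t)+\sqrt{t/d}.\tag{5}$$

First replace a uniformly chosen one of the last $s_0$ support columns by $\tilde x$. Apply (5) given $(\Xi,Y')$, with $t=p^{\alpha-c}$. The law of the data changes by $o(1)$. The other $s-1$ support columns now play the role of $Y$.

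The positive part of $\log(d\tilde Q/d\hat Q)(\tilde x)$ has mean at most $\mathbb E\,\mathrm{KL}(\tilde Q\|\hat Q)+1$. Hence $(d\tilde Q/dQ)(\tilde x)\le p^{1-c/2}$ whp. Fix $r$, and replace $r$ random null columns by draws from $\tilde Q$ that are independent given $Y$. By $r$ applications of (5), the law again changes by $o(1)$.

Given $Y$, the $r+1$ new columns are independent and identically distributed. Even if all other columns are correctly labelled, the support column among them can be found with probability at most $1/(r+1)$. Let $r\to\infty$. ∎

## Appendix B. Proofs of Main Theorems

An unrestricted estimator can discard tasks. In Sections B.1–B.3 we may therefore take $m$ to be $1\pm\varepsilon$ times the relevant threshold, rounded. Then $mD\asymp s\log p$. By Lemmas A.3 and A.4, $D_s\sim D$.

### B.1 Proof of Theorem 4.1

**Step 1: a uniform likelihood bound.** Fix $\eta>0$. For each fixed $K\subseteq J$, Lemma A.1(b) gives
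$$\mathbb P\big(|\log\mathcal L_K-mD_{|K|}|>\eta mD,\ \mathcal B\big)\le2p^{-cD}.\tag{6}$$
We claim that whp
$$\log\mathcal L_K\le mD\,(|K|/s+\eta)\quad\text{for all }K\subseteq J.\tag{7}$$
If $\lambda>1$, then $D\asymp s$. The claim follows from (6), Lemma A.1(a) and a union bound.

Now let $\lambda_s\le1$, and put $r=\lceil\log^9s\rceil$. For $K\subseteq K'\subseteq J$, the ratio $L(X_K^{(i)})/L(X_{K'}^{(i)})$ has mean one. There are $3^s$ such pairs. By Markov's inequality, whp
$$\prod_{i\in\mathcal I}L(X^{(i)}_K)\le e^{2s}\prod_{i\in\mathcal I}L(X^{(i)}_{K'})\tag{8}$$
for all these pairs, both for $\mathcal I=[m]$ and for every $\mathcal I$ with $|\mathcal I|\le r$.

For $|K|\ge s/\log s$, let $\mathcal G_{i,K}$ be the event $\mathcal G$ for task $i$ and columns $K$. It fails for more than $r$ tasks with probability at most $(me^{-s/\log^8s})^r\le4^{-s}$. Lemma A.1(b), applied to single tasks, gives $\max_i\log L(X_J^{(i)})\le s^{0.6}$ whp. Apply (8) to the failing tasks with $K'=J$. Then whp, for all such $K$,
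$$\log\mathcal L_K\le3s+\sum_i\zeta_{i,K},\qquad\zeta_{i,K}:=1_{\mathcal G_{i,K}}\log L(X_K^{(i)}).\tag{9}$$

Suppose $\eta s\le|K|\le(1-\eta)s$. Lemma A.2 gives $\mathbb Ee^{\zeta_{i,K}/2}\le C$. Also $\mathbb Ee^{-\zeta_{i,K}}\le2$ and $\mathbb E\zeta_{i,K}=D_{|K|}+o(1)$. By Bernstein's inequality, the sum in (9) exceeds its mean by $\eta mD$ with probability at most $e^{-cmD}\le p^{-c's}$. A union bound covers these sizes.

For smaller or larger $K$, use (8) with $|K'|=\lceil\eta s\rceil$ or $K'=J$, and use (6) for $J$. Since $\eta$ is arbitrary, (7) follows.

**Step 2: above the threshold.** Suppose $mD\ge(1+\varepsilon)s\log(p/s)$. For any set $H$,
$$\mathbb E[\mathcal L_H\mid J,X_J]=\mathcal L_{H\cap J}.\tag{10}$$
Sum this over all $H$ with a given intersection $H\cap J$ and a given number $\ell\le s$ of null variables. By Markov's inequality and a union bound, whp every $H$ with $|H|\le s$ and $\ell=|H\setminus J|$ satisfies
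$$\log\mathcal L_H\le\log\mathcal L_{H\cap J}+\log\binom p\ell+s\le\log\mathcal L_{H\cap J}+\ell\log(p/s)+2s.\tag{11}$$
Together with (7), this gives
$$\log\mathcal L_H\le mD\Big(1+\eta-\frac\varepsilon{1+\varepsilon}\frac\ell s\Big)+2s.\tag{12}$$
By (6), $\log\mathcal L_J\ge(1-\eta)mD$ whp. Since $\eta$ is arbitrary, the MLE contains $o(s)$ null variables whp.

**Step 3: below the threshold.** Suppose $mD\le(1-\varepsilon)s\log(p/s)$. Fix $\delta>0$, and use (7) with $\eta=\varepsilon\delta/2$. A uniform $s$-set contains a given set $K$ with probability at most $(s/p)^{|K|}$. By (10), whp
$$\mathbb E\Big[\binom ps^{-1}\sum_{|H|=s,\ |H\cap J|\ge\delta s}\mathcal L_H\ \Big|\ J,X_J\Big]\le\sum_{K\subseteq J,\ |K|\ge\delta s}(s/p)^{|K|}\mathcal L_K\le p^{-cs}.$$
The average of $\mathcal L_H$ over all $s$-sets is the density of the data relative to $Q$. It is therefore at least $e^{-s}$ with probability at least $1-e^{-s}$. Hence the posterior mass of $\{H:|H\cap J|\ge\delta s\}$ tends to zero in probability.

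Let $\pi_j$ be the posterior probability that $j\in J$, and let $H$ be a posterior draw. We have shown that $\mathbb E\sum_j\pi_j^2=\mathbb E|H\cap J|=o(s)$. Every estimator therefore satisfies
$$\mathbb E|\hat J\cap J|=\mathbb E\sum_{j\in\hat J}\pi_j\le\Big(s\,\mathbb E\sum_j\pi_j^2\Big)^{1/2}=o(s).\qquad∎$$

### B.2 Proof of Theorem 4.2: Sufficiency

Steps 1–3 treat $\lambda\ne1$. Steps 4 and 5 treat the critical regime.

**Step 1: the pilot sets.** Whp each fold contains at most $2s/\log s$ elements of $J$. For each fold, fix a $k_0$-subset of $J$ outside it. Since $D_{k_0}\sim D$, (6) shows that whp all these subsets have log-likelihood at least $(1-\eta)mD$. By (12), there is a deterministic sequence $\delta_p\to0$ such that whp every pilot set has at most $\delta_ps$ null variables.

**Step 2: the weights.** There are $p^{o(s)}$ sets of size $k_0$ with at most $\delta_ps$ null variables. For each of them, Lemma A.4(c) bounds the probability that more than $\eta m$ tasks fail to be $\eta$-good by $2^me^{-c\eta ms}\le p^{-c's}$. So whp, for every pilot set, at least $(1-\eta)m$ tasks are $\eta$-good.

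**Step 3: the scores.** Fix a fold. Condition on the partition, on $J$, on all $u^{(i)}$, and on the columns outside the fold. The $G_i$ are then fixed. A column in the fold is Gaussian and independent across tasks. Its covariance in task $i$ is $I$ if it is null, and $\Gamma_i$ otherwise. We may assume that the conclusion of Step 2 holds for this pilot set and that all $\|u^{(i)}\|\le C_0\sqrt s$.

*Let $\lambda<1$,* and put $v=mn/(1-\lambda)$. Since $0\preceq G_i\preceq CI$,
$$\sum_i\|G_i\|_F^2\le(1+C\eta)v,\qquad\sum_i(u^{(i)})^TG_iu^{(i)}\ge(1-C\eta)v .$$
Also $\|\Gamma_i^{1/2}G_i\Gamma_i^{1/2}\|_F^2=\|G_i\|_F^2+O(1)$. Put $\Lambda=\beta^2v/4$. For fixed $t\in(0,1)$ and small $\eta$, (F4) gives
$$\mathbb P(T_j\ge t\beta v)\le e^{-(t^2-C\eta)\Lambda}\quad(j\notin J),\qquad\mathbb P(T_j\le t\beta v)\le e^{-((1-t)^2-C\eta)\Lambda}\quad(j\in J).\tag{13}$$
Since $m\ge(1+\varepsilon)m_2$, we have $\Lambda\ge(1+\varepsilon-o(1))(1+\sqrt\alpha)^2\log p$. Take $t=1/(1+\sqrt\alpha)$, as in the Gaussian sequence model [8]. For small $\eta$, the two bounds are at most $p^{-1-c}$ and $s^{-1-c}$.

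*Let $\lambda>1$.* For $j\notin J$, the variable $T_j+m$ is $\chi^2_m$. For $j\in J$, it stochastically dominates $(1+\nu-\eta)\chi^2_{\lceil(1-\eta)m\rceil}$. With the cutoff $\tau m$, (F4) bounds the two error probabilities by
$$e^{-mh(\tau)}\quad\text{and}\quad e^{-m(\alpha h(\tau)-C\eta)}.$$
These are again at most $p^{-1-c}$ and $s^{-1-c}$.

In both cases, a union bound shows that whp every support score exceeds every null score.

**Step 4: large errors in the critical regime.** Here $D\to\infty$ and $m_2=0$. Put $\delta=D^{-2}\ge\log^{-2}s$, $\ell_0=\lceil\delta s\rceil$ and $k=s-\ell_0$. Since $0\le1-\lambda_s\le e^{-4D}$, the number $1-nk\beta^2$ is at least $\delta$ and is asymptotic to $\delta$.

For $|K|=k$, Lemma A.2 gives $\mathbb Ee^{\zeta_{i,K}/2}\le1+(2/\delta)^{1/4}$. Markov's inequality, (9) and (8) then give, whp,
$$\log\mathcal L_K\le C(s+m\log D)=o(mD)\quad\text{for all }K\subseteq J\text{ with }|K|\le k .$$
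By Theorem 4.1, the MLE has $\ell=o(s)$ null variables whp. If $\ell\ge\ell_0$, then (11) bounds its log-likelihood by $o(mD)$. This contradicts $\log\mathcal L_J\ge mD/2$. So $\ell<\ell_0$ whp.

**Step 5: small errors in the critical regime.** Fix an $s$-set $H$ with $|H\setminus J|=\ell\in[1,\ell_0]$. Let $P_J$ and $P_H$ be the laws of one task with these supports, and let $\rho=\int\sqrt{dP_JdP_H}$. Then $\mathbb P(\mathcal L_H\ge\mathcal L_J)\le\rho^m$.

Compute $M$ from a fixed $k$-subset of $J\cap H$, and put
$$q=\sum_{j\in J\setminus H}(X_j^TMX_j-\operatorname{tr}M).$$
Under $P_H$, this has mean zero and second moment $2\ell\chi$. Under $P_J$, it has mean $\ell\beta\chi$. Conditioning on $u$ and $M$ bounds its second moment by
$$C\ell\chi+\ell^2\beta^2\,\mathbb E(u^TMu)^2\le C\ell\chi+\ell^2\beta^2\,\mathbb EA^4 .$$
Lemma A.3 gives $\chi\sim n/\delta$. Integrating the tail in Lemma A.2 then gives $\mathbb EA^4\le C\chi^2\log^2D$.

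By Cauchy–Schwarz,
$$(\mathbb E_Jq-\mathbb E_Hq)^2\le4(1-\rho)(\mathbb E_Jq^2+\mathbb E_Hq^2).$$
Put $y=\ell\beta^2\chi\asymp\ell D^2/s$, which is bounded. Then
$$1-\rho\ge\frac{cy}{1+y\log^2D}\ge\frac{c'\ell D^2}{s\log^2D}.$$
Since $D/\log^2D\to\infty$, we get $\rho^m\le p^{-3\ell}$ for large $p$. There are at most $p^{2\ell}$ such sets $H$. Summing over $\ell$ shows that the MLE equals $J$ whp. ∎

### B.3 Proof of Theorem 4.2: Necessity

Theorem 4.1 covers $m\le(1-\varepsilon)m_1$. It remains to treat $\lambda\ne1$ and $m=\lfloor(1-\varepsilon)m_2\rfloor$.

We apply Lemma A.6 with $\Xi=(u^{(i)})_i$. All laws are products over tasks, so we describe one task. The posterior and $M$ refer to $Y$. We put $G=G(Y')$ and $\xi=\xi_1(Y')$.

**Case 1: $\lambda<1$.** Put $\kappa=\sqrt\alpha/(1+\sqrt\alpha)$ and $B=(I-\kappa\beta G)^{1/2}$. Choose
$$\tilde P=N(0,B\Gamma B),\qquad\hat Q=N(0,\hat\Sigma),\qquad\hat\Sigma=B(I+\beta G)B .$$
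Also put $\Lambda=m\beta^2n/(4-4\lambda)$, so that $\Lambda\sim(1-\varepsilon)(1+\sqrt\alpha)^2\log p$.

*The divergence condition.* The posterior matrix computed from $Y'$ is $\mathbb E[M\mid Y']$. By Lemma A.3, its expected squared Frobenius norm differs from that of $M$ by $o(s)$. Lemma A.4(a) therefore gives
$$\mathbb E\|M-G\|_F^2=o(s).\tag{14}$$

Condition on $Y$ and undo the linear map $B$. We must compare $z+\zeta$ with $N(0,I+\beta G)$, where $\zeta=g\sqrt\beta u$ and $g\sim N(0,1)$ is independent. Apply Lemma A.5 with $\mathcal E=\{|g|\le\log s,\ a\le2\gamma\theta\}$. The reference density satisfies $\hat f\ge\det(I+\beta G)^{-1/2}\ge c$. The term on $\mathcal E^c$ is negligible in expectation.

Expand $f^\circ-\hat f$ in Hermite polynomials. The degree-$r$ component of $f^\circ$ corresponds to the tensor $\langle1_{\mathcal E}\zeta^{\otimes r}\rangle$, and its squared norm is that of the tensor divided by $r!$. The same holds for $\hat f$, with $\zeta\sim N(0,\beta G)$ and no truncation. The expected contributions are as follows.

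- Degree zero is negligible, and odd degrees vanish.
- Degree two contributes $\frac12\beta^2\mathbb E\|M-G\|_F^2=o(1/s)$, up to a negligible error.
- The higher degrees of $\hat f$ have squared norm $\det(I-\beta^2G^2)^{-1/2}-1-\frac12\beta^2\|G\|_F^2=O(s^{-2})$.
- The higher degrees of $f^\circ$ contribute $\mathbb E[1_{\mathcal E}1_{\mathcal E'}(\cosh t-1-t^2/2)]$, where $t=gg'\beta A$. The part with $|A|\le s^{0.6}$ is $O(s^{-1.6}\log^8s)$. The rest is negligible, since $|t|\le C\log^2s$ and Lemma A.2 gives $\mathbb P(|A|>s^{0.6})\le Ce^{-cs^{0.2}}$.

The expected divergence is thus $o(1/s)$ per task, and $o(\log p)$ in total.

*The first likelihood ratio.* Whp $a\le C$ in every task. Then $\Gamma^{-1/2}B\Gamma B\Gamma^{-1/2}-I$ equals $-\kappa\beta G$ plus a matrix of bounded rank and norm $O(1/s)$. Given $(u,Y')$, the variable $\log(d\tilde P/dP)(\tilde x)$ therefore has mean $\frac14\kappa^2\beta^2\|G\|_F^2+o(1/s)$ and variance $O(1/s)$. Its sum over tasks is
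$$\kappa^2\Lambda+o_{\mathbb P}(\log p)=(1-\varepsilon)\alpha\log p+o_{\mathbb P}(\log p).$$

*The second likelihood ratio.* We have
$$\log\frac{d\hat Q}{dQ}(\tilde x)=\mathrm{KL}(\hat Q\|Q)+\tfrac12\operatorname{tr}\big[(I-\hat\Sigma^{-1})(\tilde x\tilde x^T-\hat\Sigma)\big].$$
The first term is $\frac14(1-\kappa)^2\beta^2\|G\|_F^2+o(1/s)$. The second has second moment $O(1/s)$, since $\|I-\hat\Sigma^{-1}\|=O(1/s)$. Its mean is $o(1/s)$ by (14), because $\mathbb E[\tilde x\tilde x^T\mid Y]-\hat\Sigma=\beta B(M-G)B$. The sum over tasks is
$$(1-\kappa)^2\Lambda+o_{\mathbb P}(\log p)=(1-\varepsilon)\log p+o_{\mathbb P}(\log p).$$
Lemma A.6 applies.

**Case 2: $\lambda>1$.** Put $\kappa=1/\tau-1/(1+\nu)>0$. Choose
$$d\tilde P\propto e^{-\kappa(\xi^Tx)^2/2}dP,\qquad\hat Q=N\big(0,I+(\tau-1)\xi\xi^T\big).$$

*The likelihood ratios.* By (F2), $\nu_u:=\beta(\xi^Tu)^2\to\nu$ in probability, and hence in every $L^r$. The tilt changes the variance of $\xi^Tx$ from $1+\nu_u$ to $((1+\nu_u)^{-1}+\kappa)^{-1}$, which tends to $\tau$.

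Both likelihood ratios are ratios of one-dimensional Gaussian densities. Their logarithms have bounded variances, and their means tend to $h(\tau/(1+\nu))=\alpha h(\tau)$ and $h(\tau)$. The sums over tasks are therefore $(1-\varepsilon)\alpha\log p$ and $(1-\varepsilon)\log p$, up to $o_{\mathbb P}(\log p)$.

*The divergence condition.* Let $B=(I+\kappa\xi\xi^T)^{-1/2}$. By the Sherman–Morrison formula, $\tilde P$ is the law of $B(z+gy)$, where $z,g$ are independent standard Gaussians and
$$y=\sqrt\beta\,Bu\,\Big(1+\frac{\kappa\nu_u}{1+\kappa}\Big)^{-1/2}.$$
Put $\nu'=\nu/(1+\kappa+\kappa\nu)$. Then $\hat Q$ is the law of $B(z+g\sqrt{\nu'}\xi)$. Moreover, $\|y\|^2\le a$ and $(\xi^Ty)^2\to\nu'$ in probability.

Let $\perp$ denote the component orthogonal to $\xi$, and define $y'$ from $u'$. By Lemma A.4(b),
$$\mathbb E(y_\perp^Ty'_\perp)^2\le\beta^2\mathbb E(u_\perp^Tu'_\perp)^2\le\beta^2\chi-\mathbb E(\beta\xi^TM\xi)^2\le\beta^2\chi-(\mathbb E\nu_u)^2\to0 .$$
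Hence $|y^Ty'|\to\nu'$ in probability.

Fix $g$. Given $Y$, the law of $y$ is symmetric. Use Lemma A.5 to compare $z+gy$ with $z\pm g\sqrt{\nu'}\xi$, where the sign is uniform. Take $\mathcal E=\{a\le2\gamma\theta\}$ and $c_0=e^{-g^2\nu'/2}$. The squared $L^2$ distance is
$$\langle1_{\mathcal E}1_{\mathcal E'}\cosh(g^2y^Ty')\rangle-2\langle1_{\mathcal E}\cosh(g^2\sqrt{\nu'}\,\xi^Ty)\rangle+\cosh(g^2\nu').$$
Its expectation tends to zero by bounded convergence. So the expected divergence tends to zero for each $g$. It is also at most $Cg^2$.

Average over $g$, using joint convexity of KL and dominated convergence. The expected divergence is $o(1)$ per task, and $o(\log p)$ in total. Lemma A.6 applies. ∎

### B.4 Proof of Theorem 5.1

Put $N=mn$ and $\Lambda=N\beta^2/4=m\lambda_s/(4s)$.

**Step 1: the upper bounds.** The quantity $N(S_{jj}-1)$ is the score $T_j$ with all $G_i=I$. So (13) holds with $v=N$, given typical $u^{(i)}$.

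If $m\ge(1+\varepsilon)m_2^{\rm pool}$, the choice $t=1/(1+\sqrt\alpha)$ gives exact recovery. If $m\ge(1+\varepsilon)m_1^{\rm pool}$, choose $t<1$ close to one. Then whp only $o(s)$ null variables lie above the cutoff, and only $o(s)$ support variables lie below it. The $s$ largest variances therefore include $s-o(s)$ elements of $J$.

**Step 2: comparison with independent columns.** From now on $m=O(s\log p)$. Stack the tasks into $X\in\mathbb R^{N\times p}$, and let $O$ be an unobserved independent Haar orthogonal matrix. Since $S$ is a function of $OX$, it suffices to prove the lower bounds for estimators that observe $OX$.

Let $E_k$ be the divergence of $k$ support columns of $OX$ from the law with independent $N(0,1+\beta)$ entries. With $\beta$ unchanged, this definition also makes sense for $k>s$. We claim that
$$E_{2s}=o(s\log p).\tag{15}$$

First consider a fixed number $r\ge4\lambda$ of tasks, with $k=2s$. The rotated support columns have the law of $Z+\Theta$, where $\Theta=\sqrt\beta\,OU\Omega^T$. Here $U\in\mathbb R^{rn\times r}$ is block diagonal with blocks $u^{(i)}$, and $\Omega\in\mathbb R^{k\times r}$ is standard Gaussian.

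Condition on the event that $\|U^TU/n-I\|$ and $\|\Omega^T\Omega/k-I\|$ are at most $s^{-1/4}$. By convexity, its complement contributes a negligible amount to the divergence. Let $d=rnk$, so that $d\beta^2\to2r\lambda$.

We use $\mathrm{KL}(P_1\|P_0)\le\log\mathbb E_{P_0}(dP_1/dP_0)^2$. A Gaussian integral evaluates this second moment as
$$\Big(\frac{(1+\beta)^2}{1+2\beta}\Big)^{d/2}\mathbb E\exp\Big(\frac{1+\beta}{1+2\beta}\operatorname{tr}(\Theta^T\Theta')-\frac{\beta(\|\Theta\|_F^2+\|\Theta'\|_F^2)}{2(1+2\beta)}\Big),$$
where $\Theta'$ is an independent copy. On the conditioning event, $\|\Theta\|_F^2\sim\beta d$ uniformly. So the prefactor and the norm terms together contribute $e^{-r\lambda+o(1)}$.

For a matrix $B$ of rank at most $r$ and a Haar matrix $O$ of size $rn$,
$$\mathbb Ee^{\operatorname{tr}(OB)}\le\exp\frac{\|B\|_F^2}{2(rn-r)}.$$
To see this, reduce to diagonal $B$ by the singular value decomposition. Then integrate the first $r$ columns of $O$ in turn, using the spherical bound in the proof of Lemma A.2.

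After integrating over the rotations, the trace term is therefore at most $\exp\big((1+o(1))\frac{\beta^2n}{2r}\|\Omega^T\Omega'\|_F^2\big)$. Remove the conditioning on $\Omega'$, at the cost of a factor $1+o(1)$, and integrate over $\Omega'$. The result is
$$\det\Big(I-(1+o(1))\frac{\beta^2n}r\Omega^T\Omega\Big)^{-r/2}\to(1-2\lambda/r)^{-r^2/2}.$$
The divergence for $r$ tasks is thus at most
$$-r\lambda-\frac{r^2}2\log(1-2\lambda/r)+o(1)\le2\lambda^2+o(1).$$

For general $m$, split the tasks into groups of size $r$. Rotating each group independently before applying $O$ does not change the law of $OX$. Each leftover task has divergence $O(s)$. Data processing gives
$$E_{2s}\le(2\lambda^2+o(1))\,m/r+O(rs).$$
Since $r$ is arbitrary, (15) follows.

The argument of Lemma A.1(a) shows that $E_k$ has nonnegative, nondecreasing increments. Hence
$$E_s=o(s\log p),\qquad E_s-E_{s-1}\le E_{2s}/s=o(\log p).\tag{16}$$

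**Step 3: approximate recovery.** Let $m\le(1-\varepsilon)m_1^{\rm pool}$. Let $\mathbb P'$ be the model whose support columns have independent $N(0,1+\beta)$ entries. List $J$ in random order as $j_1,\dots,j_s$, and put $k=\lceil\delta s\rceil$ for a fixed $\delta\in(0,1)$. Let $\mathcal E$ be the event that $j_1,\dots,j_k\in\hat J$.

Let $\mathbb P''$ be obtained from $\mathbb P'$ by making these $k$ columns null. Then $\mathbb P''(\mathcal E)\le(s/(p-s))^k$. For fixed $t>0$, a Gaussian integral gives
$$\mathbb E''(d\mathbb P'/d\mathbb P'')^{1+t}=e^{(1+o(1))t(1+t)k\Lambda}.$$
For small $t$, Hölder's inequality therefore gives
$$\mathbb P'(|\hat J\cap J|\ge k)\le2^s\,\mathbb P'(\mathcal E)\le2^s\exp\Big(\frac{tk}{1+t}\Big[(1+t+o(1))\Lambda-\log\frac{p-s}s\Big]\Big)\le p^{-cs}.$$
The true model has divergence $E_s$ from $\mathbb P'$. By data processing and (16),
$$\mathbb P(|\hat J\cap J|\ge k)\le\frac{E_s+\log2}{cs\log p}\to0 .$$

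**Step 4: exact recovery.** Let $m\le(1-\varepsilon)m_2^{\rm pool}$ and $\kappa=\sqrt\alpha/(1+\sqrt\alpha)$. Apply Lemma A.6 to $OX$, with $\Xi=(O,u^{(1)},\dots,u^{(m)})$. Let $\tilde x$ be a fresh support column multiplied by $\sqrt{1-\kappa\beta}$. Let $\hat Q=N(0,\sigma^2I)$, where $\sigma^2=(1-\kappa\beta)(1+\beta)$.

By (16), $\mathbb E\,\mathrm{KL}(\tilde Q\|\hat Q)=E_s-E_{s-1}=o(\log p)$.

The first log-likelihood ratio has the law of $-\frac N2\log(1-\kappa\beta)-\frac{\kappa\beta}2\chi_N^2$. It equals $\kappa^2\Lambda+o_{\mathbb P}(\log p)$.

The second is $-\frac N2\log\sigma^2+\frac12(1-\sigma^{-2})\|\tilde x\|^2$. Here $\|\tilde x\|^2$ has mean $N\sigma^2$ and variance $O(N)$. So this ratio equals $(1-\kappa)^2\Lambda+o_{\mathbb P}(\log p)$.

Since $\Lambda\le(1-\varepsilon+o(1))(1+\sqrt\alpha)^2\log p$, Lemma A.6 applies. ∎

### B.5 Proof of Proposition 5.2

Use the cutoff from Step 1 of Section B.4. Whp only $o(s)$ variables lie on the wrong side of it, and each fold contains $o(s)$ elements of $J$. Hence every variance pilot contains $o(s)$ null variables.

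Each pilot is computed without the columns in its fold. Steps 2 and 3 of Section B.2 use only these two properties and $(1+\varepsilon)m_2\le m\le s^2$. They therefore give exact recovery. ∎
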